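\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}[1]{{\bf #1}}
\newcommand{\Sxx}{S_{\vec{x}\vec{x}}}
\newcommand{\Syy}{S_{\vec{y}\vec{y}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}

\title{The maximal entropy of gradient descent-ascent and the abrupt onset of chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time gradient descent-ascent is considered for payoff functions of $m$ descent variables and $n$ ascent variables. The curvature is uniformly greater than $-a$ in the former and uniformly less than $b$ in the latter, while the coupling between them is unrestricted. By symmetry it may be assumed that $a\geq b$. Seung showed that there is a Lyapunov function when $a+b\leq0$, so that the topological entropy vanishes. Here the supremum of the entropy is determined for all $m$, $n$, $a$, and $b$. When $a+b>0$, it equals $(m-1)a$ for $n=1$. For $n\geq2$ it equals $ma+b$ if $b\leq0$, and $ma+(n-2)b$ if $b\geq0$. Therefore, if $m\geq2$ and $a>0$, the maximal entropy jumps from zero to $(m-1)a$ as soon as Seung's condition is violated. If $m,n\geq3$, an arbitrarily small violation also permits robust chaos on an open set of initial conditions, with a Lyapunov exponent arbitrarily close to the optimal value $a$. This requires negative friction in only one direction, and a Hessian of norm less than $3a$.
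\end{abstract}

A twice continuously differentiable payoff function $S(\vec{x},\vec{y})$ on $R^m\times R^n$, with $m,n\geq1$, defines the dynamical system
\begin{equation}\label{eq:GDA}
\dot{\vec{x}}=-S_{\vec{x}},\qquad \dot{\vec{y}}=S_{\vec{y}},
\end{equation}
known as {\em gradient descent-ascent}. Seung \cite{seung} interpreted it as a Newtonian system with friction. For a constant $r$ and $\vec{z}=(\vec{x},\vec{y})$, the energy $L=|\dot{\vec{z}}|^2/2-rS$ obeys
\begin{equation}\label{eq:Friction}
\dot L=-\dot{\vec{z}}^TK_S\dot{\vec{z}},\qquad K_S=\diag(\Sxx-rI,\;rI-\Syy).
\end{equation}
If $S$ is ``globally less convex'' in $\vec{y}$ than in $\vec{x}$, some choice of $r$ makes the friction matrix $K_S$ positive definite everywhere. Bounded trajectories must then approach the steady states.

Oscillation begins as soon as this condition fails. For example, $S=-(x^2+y^2)/2+2xy$ is equally curved in both variables, and its trajectories are ellipses. But oscillation is a mild kind of failure. The physical analogy suggests that the theorem might be improved to a quantitative statement, in which a little negative friction can produce only a little chaos.

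This paper finds the best possible statement of that kind. The supremum of the topological entropy is computed in every dimension, and for all bounds on the two curvatures. For payoffs that are nonconvex in $\vec{x}$ and concave in $\vec{y}$, the hoped-for improvement is true if there is one descent variable, and false if there are two or more.

Some facts about entropy will be needed \cite{walters}. The topological entropy of a continuous map on a compact set is the exponential growth rate of the number of orbit segments that can be distinguished at a given resolution, in the limit of fine resolution. It does not increase on passing to a factor. The entropy of a flow is that of its time-one map. By the variational principle, it is the supremum of the entropies of the ergodic invariant probability measures. For a $C^1$ flow on a compact manifold, Ruelle's inequality bounds the entropy of such a measure by the sum of its positive Lyapunov exponents \cite{ruelle}.\footnote{This also applies to a compact invariant set in $R^{m+n}$, since the vector field can be cut off outside a large ball and placed on a torus.} For a suspension flow, Abramov's formula says that the entropy of an invariant measure is the corresponding entropy of the return map divided by the mean return time \cite{abramov}.

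\section{Nonconvergence and chaos}
The problem is related to earlier work in three fields.

\subsection{Game theory}
Sato, Akiyama, and Farmer observed chaos in the replicator dynamics of a two-person game \cite{sato}. Andrade, Frongillo, and Piliouras showed that replicator dynamics in matrix games can approximate very general dynamical systems \cite{andrade}. These works show that learning can be complicated. They do not relate the amount of chaos to the curvature of the payoff.

\subsection{Optimization}
Convergence for strictly convex-concave payoffs with a saddle point is due to Kose \cite{kose} and Uzawa \cite{uzawa}. Lyapunov functions like Seung's also appear in the circuit theory of Brayton and Moser \cite{brayton}. Sharpness of the convergence threshold has been shown with planar examples, by Seung \cite{seung} and, for unequal step sizes, by Li, Farnia, Das, and Jadbabaie \cite{li}. Planar flows have zero entropy. More recently, Mourrat \cite{mourrat} and Ha \cite{ha} constructed nonconvergent examples in which convexity or concavity is replaced by Polyak-\L{}ojasiewicz inequalities. None of these works gives a lower bound on entropy.

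\subsection{Dynamical systems}
Upper bounds on entropy in terms of the symmetrized Jacobian are well known \cite{boichenko,yang}, and the upper bound below is an argument of this standard kind. The contribution of this paper is the matching lower bound.

Its proof borrows an idea of Newhouse, who created horseshoes by adding a small wiggle to a map \cite{newhouse}. Buzzi, Crovisier, and Fisher showed that such perturbations can reach Ruelle's bound near long periodic orbits with weak domination \cite{buzzi}. Their perturbations range over all diffeomorphisms, or all conservative ones. Here they must come from a scalar payoff that obeys global curvature bounds. This is a real restriction, since on one side of Seung's threshold it forbids horseshoes altogether. The attractors constructed below are modeled on Smale's solenoid \cite{smale}. Kuznetsov obtained a solenoid by passing a phase back and forth between two forced oscillators \cite{kuznetsov}, and a similar exchange is used here.

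\section{Informal summary of results}
Suppose that the descent variables can be stretched at rates up to $a$, and the ascent variables at rates up to $b\leq a$. Negative rates mean contraction. Seung's condition is $a+b\leq0$. Theorem \ref{thm:Entropy} says the following.
\begin{quote}
1. Once $a+b>0$, the entropy can come arbitrarily close to the upper bound that holds for every vector field with these stretching rates.
\end{quote}
The gradient structure, which forbids chaos on one side of the threshold, therefore gives no reduction in the maximal entropy on the other side.

The invariant sets used for this theorem need not attract, and the payoffs have large second derivatives. Theorem \ref{thm:Attractor} shows that the abrupt onset of chaos depends on neither feature.
\begin{quote}
2. With at least three variables of each type, a single direction of arbitrarily weak negative friction can sustain a chaotic attractor. Its Lyapunov exponent is almost $a$, and the Hessian of the payoff has norm less than $3a$.
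\end{quote}

\section{Forced dynamics}
This section gives a physical picture of the constructions, and is not part of the proofs.

Negative friction is used only to keep one descent variable and one ascent variable oscillating. This pair will be called the {\em clock}. The other variables move on a much smaller spatial scale. They feel the clock as a periodic force, but their reaction on it is negligible. The power that they dissipate is proportional to the square of their scale, so that any amount of negative friction can supply it.

For most of each period, the small descent variables are allowed to expand at almost the full rate $a$. Then they are folded back. A gentle wiggle writes a function of the expanded variables into a spare ascent variable. The coupling $S_{\vec{x}\vec{y}}$, which is the ``magnetic'' force in Seung's analogy, rotates the result back into the descent variables. The time needed for folding is bounded, however many folds are made. If the clock is slow, almost all of the expansion is converted into entropy.

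\section{Extremal eigenvalues}
Following \cite{seung}, let $\lambda_{inf}(\Sxx)$ be the infimum over all points of the smallest eigenvalue of $\Sxx$, and let $\lambda_{sup}(\Syy)$ be the supremum of the largest eigenvalue of $\Syy$. The class $\mathcal{S}(a,b)$ consists of the payoff functions with
\[
\lambda_{inf}(\Sxx)>-a,\qquad \lambda_{sup}(\Syy)<b .
\]
Let $h(S)$ be the supremum of the topological entropy of Eq.\ \eqref{eq:GDA} over its compact invariant sets, or zero if there are none. The {\em maximal entropy} is
\[
H(a,b)=\sup\{h(S):S\in\mathcal{S}(a,b)\}.
\]
Changing the sign of $S$ and exchanging the two types of variables leaves the dynamics unchanged, and interchanges $(a,m)$ with $(b,n)$. It is therefore enough to consider $a\geq b$. Then $a+b>0$ implies $a>0$.

Write $d=m+n$ and $J=\diag(-I_m,I_n)$, so that $\dot{\vec{z}}=J\nabla S$. The word ``smooth'' will mean $C^\infty$. For $a>0$, a payoff will be called {\em standard at infinity} if it equals $a(|\vec{x}|^2-|\vec{y}|^2)$ outside some ball. Such a payoff satisfies both of the radial unboundedness assumptions of \cite{seung}. All of its forward trajectories are bounded, because $\dot{\vec{z}}=-2a\vec{z}$ outside the ball.

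\section{The maximal entropy}
\begin{theorem}\label{thm:Entropy}
Suppose that $a\geq b$. If $a+b\leq0$, then $H(a,b)=0$. If $a+b>0$, then
\begin{equation}\label{eq:H}
H(a,b)=\begin{cases}
(m-1)a, & n=1,\\
ma+b, & n\geq2,\ b\leq0,\\
ma+(n-2)b, & n\geq2,\ b>0,
\end{cases}
\end{equation}
and this value is approached by smooth payoffs that are standard at infinity.
\end{theorem}

The lower bound is proven in Section \ref{sec:Lower}. The upper bound is short, and explains the three cases.

\begin{proof}[Proof of the upper bound]
If $a+b\leq0$, take $r=b$ in Eq.\ \eqref{eq:Friction}. Then $\dot L<0$ except at steady states. The integral of $\dot L$ vanishes for any compactly supported invariant measure. Such a measure is therefore concentrated on steady states, and has zero entropy.

Now let $a+b>0$, and consider a compactly supported ergodic measure with entropy $h>0$. It gives no mass to steady states. Let $k$ be the number of its positive Lyapunov exponents. Ruelle's inequality gives $k\geq1$. Applied to the reversed flow, it shows that some exponent is negative. The velocity $\dot{\vec{z}}$ solves the variational equation, and has exponent zero by recurrence. Hence $k\leq d-2$, and the $(k+1)$st largest exponent is zero.

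The logarithmic growth rate of a $j$-dimensional volume element is the trace of the Jacobian $J\nabla^2S$ over the corresponding $j$-plane. The symmetric part of the Jacobian is $\diag(-\Sxx,\Syy)$, which is bounded above by $\diag(aI_m,bI_n)$. The sum of the $j$ largest exponents is therefore at most
\[
\Sigma_j=\min(j,m)\,a+\max(j-m,0)\,b .
\]
It follows that $h\leq\min(\Sigma_k,\Sigma_{k+1})$. If $n=1$ or $b>0$, then $h\leq\Sigma_k\leq\Sigma_{d-2}$, which is the value in Eq.\ \eqref{eq:H}. Suppose that $n\geq2$ and $b\leq0$. If $k<m$, then $h\leq(m-1)a<ma+b$. If $k\geq m$, then $h\leq\Sigma_{k+1}\leq ma+b$.
\end{proof}

\section{Comparison with the convex-concave case}
For payoffs that are nearly convex-concave, Theorem \ref{thm:Entropy} gives
\[
H(\varepsilon,\varepsilon)=(m+n-2)\varepsilon,\qquad \varepsilon>0 .
\]
A small violation of the Kose-Uzawa assumption thus permits only a small entropy. The situation is different along the rest of Seung's threshold.

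\begin{corollary}\label{cor:Jump}
Fix $a>0$. Then $H(a,b)=0$ for $b\leq-a$, while $H(a,b)\to(m-1)a$ as $b$ decreases to $-a$.
\end{corollary}

There is no jump for $m=1$. In that case Seung's condition makes all two-dimensional areas contract, which is Smith's criterion for convergence \cite{smith}, and a small violation allows areas to grow only slowly. For $m\geq2$, areas may grow rapidly on both sides of the threshold. Only the energy $L$ prevents this growth from producing chaos.

Theorem \ref{thm:Entropy} also covers unequal speeds of descent and ascent.

\begin{corollary}\label{cor:Speeds}
Let $a,\mu,\tau>0$ and $n\geq2$. Over payoffs in $\mathcal{S}(a,-\mu)$, the supremum of the entropy of $\dot{\vec{x}}=-S_{\vec{x}}$, $\tau\dot{\vec{y}}=S_{\vec{y}}$ is $ma-\mu/\tau$ if $\mu/\tau<a$, and zero otherwise.
\end{corollary}
\begin{proof}
In the variables $(\vec{x},\sqrt{\tau}\,\vec{y})$, the dynamics is Eq.\ \eqref{eq:GDA} and the class is $\mathcal{S}(a,-\mu/\tau)$.
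\end{proof}

As the speed $1/\tau$ of the ascent variables is raised from zero to the threshold, the maximal entropy falls by only the fraction $1/m$. The remainder disappears all at once.

\section{Chaotic attractors}
Let $\phi_t$ be the flow of Eq.\ \eqref{eq:GDA}.

\begin{theorem}\label{thm:Attractor}
Suppose that $a\geq b$, $a+b>0$, and $m,n\geq2k+1$ for an integer $k\geq1$. For every $\varepsilon>0$ there is a smooth payoff $S\in\mathcal{S}(a,b)$, standard at infinity, with the following properties.
\begin{enumerate}
\item $\|\nabla^2S\|<3a$ everywhere.
\item The Hessian of $S$ in $y_2,\ldots,y_n$ is less than $-aI$ everywhere.
\item $h(S)>ka-\varepsilon$, and $\liminf_{t\to\infty}t^{-1}\log\|D\phi_t(\vec{z})\|>a-\varepsilon$ for all $\vec{z}$ in a nonempty open set of initial conditions with bounded forward trajectories.
\end{enumerate}
The third property persists under sufficiently small $C^2$ perturbations of $S$.
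\end{theorem}

To interpret the second property, take $r=-a$ in Eq.\ \eqref{eq:Friction}. The friction matrix is then positive definite on the hyperplane $\dot y_1=0$. It has at most one negative eigenvalue, of magnitude less than $a+b$. The exponent in the third property is optimal, since $\|D\phi_t\|\leq e^{at}$ for $t\geq0$ and every payoff in $\mathcal{S}(a,b)$.

\section{Proving the lower bound}\label{sec:Lower}
From now on, $a\geq b$ and $a+b>0$. Let $\CC(a,b)$ be the set of symmetric $d\times d$ matrices whose $\vec{x}\vec{x}$ block is greater than $-aI$ and whose $\vec{y}\vec{y}$ block is less than $bI$. It is open and convex, and contains $-2aJ$, the Hessian of $a(|\vec{x}|^2-|\vec{y}|^2)$.

A family of matrices will be called {\em confined} in an open convex set $\CC$ if it lies in a compact subset of $\CC$. This property survives convex combinations and sufficiently small uniform perturbations. The first lemma is a standard device for cutting off a function without losing confinement.

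\begin{lemma}\label{lem:Cutoff}
Fix a smooth function $\psi:R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\psi_\rho(\vec{z})=\psi(\log|\vec{z}|/\log\rho)$, with $\psi_\rho(\vec{0})=1$. If $f$ is smooth and has a bounded Hessian, then
\[
\nabla^2(\psi_\rho f)=\psi_\rho\nabla^2f+O(1/\log\rho)
\]
uniformly as $\rho\to\infty$. The constant depends on $f$ only through bounds for $f(\vec{0})$, $\nabla f(\vec{0})$, and $\nabla^2f$.
\end{lemma}
\begin{proof}
The derivatives of $\psi_\rho$ vanish for $|\vec{z}|<\rho$. Elsewhere, $f=O(|\vec{z}|^2)$, $\nabla f=O(|\vec{z}|)$, and $\nabla^j\psi_\rho=O(|\vec{z}|^{-j}/\log\rho)$ for $j=1,2$. Apply the product rule.
\end{proof}

\subsection{From a forced system to a payoff function}
Let $S^0(x_1,y_1)$ be a smooth planar payoff whose dynamics has a nonconstant periodic orbit $\gamma(t)$ of least period $T$. This is the clock. Regard $\gamma$ as an orbit in $R^d$ of the {\em base payoff}
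\begin{equation}\label{eq:Base}
S^1=S^0(x_1,y_1)-\frac12\sum_{i=2}^mp_ix_i^2+\frac12\sum_{j=2}^nq_jy_j^2 .
\end{equation}
Let $\vec{e}(t)$ be a smooth unit normal to $\gamma$ in the $(x_1,y_1)$ plane. Let $E(t)$ be the $d\times(d-1)$ matrix whose columns are $\vec{e}(t)$ and the other $d-2$ coordinate vectors. Normal displacements are written as $E(t)\zeta$. The first component of $\zeta$ will be called $\nu$, and the others will keep the names $x_i$ and $y_j$. Define the diagonal matrices
\begin{align*}
\Lambda(t)&=E^TJ\nabla^2S^1(\gamma)E=\diag(\lambda(t),p_2,\ldots,p_m,q_2,\ldots,q_n),\\
G(t)&=E^TJE=\diag(G_\nu(t),-I_{m-1},I_{n-1}).
\end{align*}
The divergence of the planar vector field is the sum of its normal part $\lambda$ and its tangential part $\frac{d}{dt}\log|\dot\gamma|$. Hence $\int_0^T\lambda\,dt$ equals the integral of that divergence over one period.

A {\em forcing} is a $T$-periodic function $P(t,\zeta)$ that is smooth on each of finitely many closed time intervals partitioning $[0,T]$. It may jump from one interval to the next. It is {\em admissible} for $\CC$ if the matrices
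\begin{equation}\label{eq:Admissible}
\nabla^2S^1(\gamma(t))+E(t)P_{\zeta\zeta}(t,\zeta)E(t)^T
\end{equation}
are confined in $\CC$. In that case $P_{\zeta\zeta}$ is bounded, and the forced system
\begin{equation}\label{eq:Forced}
\dot\zeta=\Lambda(t)\zeta+G(t)P_\zeta(t,\zeta)
\end{equation}
has global solutions. Let $F_P$ be its map from time $0$ to time $T$. The next lemma turns this map into a return map of gradient descent-ascent, up to a small error.

\begin{lemma}\label{lem:Clock}
Let $\CC$ be an open convex set of symmetric matrices containing $-2aJ$. Suppose that the Hessians of $S^1$ are confined in $\CC$, and that $P$ is admissible. Let $\mathcal{B}\subset R^{d-1}$ be a closed ball, and let $\varepsilon>0$. Then there are $\delta>0$ and a smooth payoff $S$, standard at infinity and with Hessians confined in $\CC$, for which the following holds. For $\zeta\in\mathcal{B}$, the trajectory from $\gamma(0)+\delta E(0)\zeta$ passes once around a tubular neighborhood of $\gamma$, transversally to its normal sections. It arrives at $\gamma(0)+\delta E(0)F(\zeta)$ in time less than $T+1$, where $F$ is within $\varepsilon$ of $F_P$ in $C^1(\mathcal{B})$.
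\end{lemma}
\begin{proof}
First replace $P$ by $\psi_\rho(\zeta)P$. For large $\rho$, this does not change $F_P$ on $\mathcal{B}$. By Lemma \ref{lem:Cutoff}, the new matrices \eqref{eq:Admissible} are convex combinations of the old ones and $\nabla^2S^1(\gamma(t))$, up to a small error. So $P$ remains admissible.

Next convolve $P$ in time with a narrow smooth probability density. Since $\gamma$ and $E$ are continuous, the new matrices \eqref{eq:Admissible} are averages of the old ones, up to a small error. The changes in $P_\zeta$ and $P_{\zeta\zeta}$ are small in the norm $\int_0^T\sup_\zeta|\cdot|\,dt$, and $P_{\zeta\zeta\zeta}$ stays bounded. Gronwall's inequality, applied to Eq.\ \eqref{eq:Forced} and its variational equation, shows that $F_P$ changes little in $C^1(\mathcal{B})$. It may therefore be assumed that $P$ is smooth, with compact support in $\zeta$.

Introduce tubular coordinates $\vec{z}=\gamma(\theta)+E(\theta)\xi$. Both $\dot\gamma$ and $\dot{\vec{e}}$ are orthogonal to the columns of $E$, so $d\xi=E(\theta)^Td\vec{z}$. For small $\delta$, define
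\[
S^\delta=S^1+\delta^2P(\theta,\xi/\delta),
\]
extending the last term by zero outside the tube. On the support of that term, $\nabla^2S^\delta$ is within $O(\delta)$ of the matrix \eqref{eq:Admissible} at $(\theta,\xi/\delta)$. Thus the Hessians of $S^\delta$ are confined in $\CC$.

Put $\zeta=\xi/\delta$. The vector field of $S^\delta$ is
\[
\dot\gamma(\theta)+\delta J\nabla^2S^1(\gamma(\theta))E\zeta+\delta JEP_\zeta+O(\delta^2).
\]
Since $E^T\dot\gamma=0$, the equations of motion become
\[
\dot\theta=1+O(\delta),\qquad \dot\zeta=\Lambda(\theta)\zeta+G(\theta)P_\zeta(\theta,\zeta)+O(\delta).
\]
For bounded $\zeta$, the right hand sides are smooth in $(\theta,\zeta,\delta)$, including at $\delta=0$. As $\delta\to0$, the return time therefore tends to $T$, and the return map tends to $F_P$ in $C^1(\mathcal{B})$.

Finally, let $S^\infty=a(|\vec{x}|^2-|\vec{y}|^2)$ and $S=S^\infty+\psi_\rho(\vec{z})(S^\delta-S^\infty)$, with a new large value of $\rho$. This changes nothing in the tube, and preserves confinement by Lemma \ref{lem:Cutoff}.
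\end{proof}

If $\Gamma\subset\mathcal{B}$ is compact and $F(\Gamma)=\Gamma$, the trajectories through $\Gamma$ form a suspension of $F|_\Gamma$. Abramov's formula and the variational principle give
\begin{equation}\label{eq:Abramov}
h(S)\geq \frac{h_{top}(F|_\Gamma)}{T+1}.
\end{equation}

\subsection{A slow clock}
To reach the upper bound exactly, the clock must be slow, and its own normal direction must expand at almost the largest possible rate. Both requirements are met by an orbit that lingers near two saddles.

\begin{lemma}\label{lem:Slow}
Let $p>\mu>0$. There is a constant $C$ with the following property. For arbitrarily large values of $T$, some smooth planar payoff with $S^0_{xx}\geq-p$, $S^0_{yy}=-\mu$, and $\|\nabla^2S^0\|\leq C$ has an orbit of least period $T$ on which
\[
\int_0^T\lambda\,dt\geq(p-\mu)T-C .
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be smooth, odd, and nondecreasing, with $\sigma(x)=1$ for $x\geq\ell$. The small number $\ell>0$ will be fixed below. Take
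\[
S^0=\int_0^x\sigma(s)\,ds-\frac p2x^2+Bxy-\frac\mu2y^2,\qquad B=\sqrt{p\mu-c},
\]
where $0<c<p\mu$. With $Y=By$, the dynamics is
\[
\dot x=px-\sigma(x)-Y,\qquad \dot Y=B^2x-\mu Y .
\]
Write $\alpha=p-\mu$ and $x_*=\mu/c$. In the region $x\geq\ell$, this system is equivalent to
\[
\ddot x=\alpha\dot x+c(x-x_*),\qquad Y=px-1-\dot x .
\]
The characteristic roots satisfy $\kappa_-<0<\alpha<\kappa_+$ and $\kappa_++\kappa_-=\alpha$. At $c=\alpha\mu/2$, it follows that $\kappa_+x_*>\alpha x_*=2$. Restrict $c$ to a compact interval in $(0,p\mu)$ that has this point in its interior, and on which $\kappa_+x_*>2$. All estimates below are uniform on this interval.

For large $t_1$, consider the solution
\[
x(t)=x_*-(x_*-\ell)\left(A_-e^{\kappa_-t}+A_+e^{\kappa_+(t-t_1)}\right),
\]
with $A_\pm$ determined by $x(0)=x(t_1)=\ell$. Both coefficients tend to $1$ as $t_1\to\infty$. For $\ell<x_*$ the function $x(t)$ is then concave, so it stays in $x\geq\ell$ on $[0,t_1]$. At the two ends,
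\[
Y(0)=-1+\kappa_-x_*+O(\ell)+o(1),\qquad Y(t_1)=-1+\kappa_+x_*+O(\ell)+o(1),
\]
where $o(1)$ refers to $t_1\to\infty$. For small $\ell$ and large $t_1$, the value $Y(t_1)$ exceeds $1$ by a fixed margin. In the strip $|x|\leq\ell$, the velocity obeys $\dot x\leq p\ell+1-Y$, and $\dot Y$ is bounded along the solution. The solution therefore crosses the strip with $|\dot x|$ bounded away from zero. It reaches $x=-\ell$ at a time $t_2=t_1+O(\ell)$, and
\[
Y(t_2)+Y(0)=\alpha x_*-2+O(\ell)+o(1).
\]
The left hand side is continuous in $c$, because the crossing is transversal. Fix $\ell$ small. For all large $t_1$, the right hand side has opposite signs at the two ends of the interval of $c$. For some $c$, the state at time $t_2$ is thus the negative of the initial state.

The vector field is odd, so this solution has period $T=2t_2$. This is its least period, since $x\geq\ell$ on $[0,t_1]$ and $x<\ell$ on $(t_1,T)$. The divergence is $\alpha-\sigma'(x)$. The integral of $\sigma'(x(t))$ over a period is at most $4/\min|\dot x|$, where the minimum is over the two crossings of the strip. This bound and the bound on the Hessian are independent of $T$.
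\end{proof}

\subsection{Rotating and folding}
At a turning point of the clock, the normal space splits into descent and ascent directions. There a brief impulse can rotate the normal variables and erase some of them.

\begin{lemma}\label{lem:Impulse}
Suppose that the Hessians of $S^1$ are confined in $\CC(a,b)$, that $\vec{e}(0)$ is parallel to a coordinate axis, and that $G(0)$ has entries of both signs. Let $K$ be a singular $(d-1)\times(d-1)$ matrix with $\|K\|\leq1$, and let $\varepsilon>0$. For all small $\tau>0$, there is an admissible quadratic forcing supported in $[T-\tau,T]$ for which the linear map of Eq.\ \eqref{eq:Forced} across this interval is within $\varepsilon$ of $K$.
\end{lemma}
\begin{proof}
The diagonal entries of $G_0=G(0)$ are $\pm1$. Let $Z_\pm$ be the corresponding coordinate subspaces. The matrix $E(0)^T$ maps the $\vec{x}$ space into $Z_-$ and the $\vec{y}$ space into $Z_+$.

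Let $Q$ be symmetric, positive definite on $Z_-$, and negative definite on $Z_+$. For a unit vector $\vec{v}$ in the $\vec{x}$ space and $t\in[T-\tau,T]$, write $E(t)^T\vec{v}=\vec{v}_0+O(\tau)$ with $\vec{v}_0=E(0)^T\vec{v}\in Z_-$. For a constant $c>0$,
\[
\vec{v}^TE(t)QE(t)^T\vec{v}\geq c|\vec{v}_0|^2-O(\tau)|\vec{v}_0|-O(\tau^2)\geq-O(\tau^2).
\]
In the same way, this form is at most $O(\tau^2)$ on unit vectors in the $\vec{y}$ space.

Given such matrices $Q_1,\ldots,Q_l$, divide $[T-\tau,T]$ into $l$ equal parts, and use $P=l\,\zeta^TQ_i\zeta/(2\tau)$ on the $i$th part. This lowers the $\vec{x}\vec{x}$ block of \eqref{eq:Admissible} by at most $O(\tau)$, and raises the $\vec{y}\vec{y}$ block by at most $O(\tau)$. Hence it is admissible for small $\tau$. As $\tau\to0$, the map across the interval tends to $e^{G_0Q_l}\cdots e^{G_0Q_1}$.

It remains to show that $K$ lies in the closure of these products. The closure is a semigroup, and also contains $e^{G_0Q}$ when the two blocks of $Q$ are only semidefinite. Diagonal choices of $Q$ and their limits give all diagonal matrices with entries in $[0,1]$. A single symmetric pair of entries linking $Z_-$ to $Z_+$ gives any rotation in that coordinate plane. A rotation of two coordinates of the same type is conjugate to one of these, by a quarter turn involving a coordinate of the other type. The semigroup therefore contains $SO(d-1)$. Since $K$ is singular, both orthogonal factors in its singular value decomposition can be chosen in $SO(d-1)$.
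\end{proof}

The last lemma counts the orbits of a map that folds one coordinate and shifts the others.

\begin{lemma}\label{lem:Fold}
Write $\zeta=(U,v)$ with $U\in R^k$. Let $F_0$ be continuous, with values in the subspace $v=0$, and suppose that
\[
F_0(U,0)=\big((f(U_k),U_1,\ldots,U_{k-1}),\,0\big).
\]
Suppose also that $f(2\pi j\pm\pi/2)=\pm f_0$ for $j=1,\ldots,N$, where $f_0\geq2\pi(N+1)$. Then there is a closed ball $\mathcal{B}$ such that every continuous map $F$ sufficiently close to $F_0$ on $\mathcal{B}$ has a compact set $\Gamma=F(\Gamma)\subset\mathcal{B}$ with $h_{top}(F|_\Gamma)\geq\log N$.
\end{lemma}
\begin{proof}
For $1\leq i\leq k$ and $1\leq j\leq N$, let $I^i_j$ be the closed interval with center $2\pi j$ and half-length $\pi/2+(k-i)/k$. All of these lie in $[0,f_0-1]$. Choose $s>0$ so that $|F_0(U,v)-F_0(U,0)|<1/(2k)$ whenever $U\in[0,f_0]^k$ and $|v|_\infty\leq s$. Let $\mathcal{B}$ contain this box, and suppose that $|F-F_0|<\min(s,1/(2k))$ on $\mathcal{B}$.

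Take any sequence $\omega(t)\in\{1,\ldots,N\}$, indexed by the integers modulo $l$. Consider the unknowns and residuals
\[
U^t_i\in I^i_{\omega(t-i)},\qquad |v^t|_\infty\leq s,\qquad
\Delta^t=F(U^t,v^t)-(U^{t+1},v^{t+1}).
\]
The unknowns range over a box. Each one can be paired with a different component of the residuals, which has opposite signs on the two corresponding faces.
\begin{enumerate}
\item For $i<k$, pair $U^t_i$ with $\Delta^t_{i+1}$. This differs by less than $1/k$ from $U^t_i-U^{t+1}_{i+1}$. The interval for $U^t_i$ extends beyond that for $U^{t+1}_{i+1}$ by $1/k$ on each side.
\item Pair $U^t_k$ with $\Delta^t_1$. On the two faces, this differs by less than $1/k$ from $\pm f_0-U^{t+1}_1$.
\item Pair each component of $v^{t+1}$ with the same component of $\Delta^t$. On the two faces, this differs by less than $s$ from $\mp s$.
\end{enumerate}
The Poincar\'e-Miranda theorem \cite{miranda} states that a continuous map of a box with this sign property has a zero. So $F$ has an orbit of period $l$ for each of the $N^l$ sequences.

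For two different sequences, the values of $U_1$ differ by more than $\pi-2$ at some time in the period. Let $\Gamma$ be the closure of the union of these orbits over all $l$. It is compact and invariant, and has entropy at least $\log N$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:Entropy}]
There is nothing to prove if $m=n=1$. Otherwise choose
\[
\max(0,-b)<\mu<p<a,\qquad q<b,
\]
with $q>0$ if $b>0$. Use the clock of Lemma \ref{lem:Slow} in Eq.\ \eqref{eq:Base}, with all $p_i=p$ and all $q_j=q$. The Hessians of $S^1$ lie in a compact subset of $\CC(a,b)$ that is independent of $T$.

Among the components of $\zeta$, select working variables $u_1,\ldots,u_k$ and a spare variable $w$ as follows.
\begin{itemize}
\item If $n=1$, take $u=(x_2,\ldots,x_m)$ and $w=\nu$. Put $t=0$ at a maximum of $y_1$ on $\gamma$, so that $G_\nu(0)=1$.
\item If $n\geq2$, take $u=(\nu,x_2,\ldots,x_m)$ and $w=y_n$. If $b>0$, also append $y_2,\ldots,y_{n-1}$ to $u$. Put $t=0$ at a maximum of $x_1$ on $\gamma$, so that $G_\nu(0)=-1$.
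\end{itemize}
In each case Lemma \ref{lem:Impulse} applies, and the entry $G_w(0)$ is $1$. Let $v$ denote all components of $\zeta$ other than $u$, including $w$.

Without forcing, one period multiplies $u_i$ by a number $s_i>0$. By Lemma \ref{lem:Slow}, their product $\Pi$ satisfies $\log\Pi\geq h_0T-C$. In the three cases of Eq.\ \eqref{eq:H}, the rate $h_0>0$ is
\[
(m-1)p,\qquad mp-\mu,\qquad mp-\mu+(n-2)q .
\]

The wiggle is constructed next. Since $|\ddot\gamma|\leq C|\dot\gamma|$, the normal $\vec{e}$ turns at a rate of at most $C$. Hence there is $t_0>0$, independent of $T$, such that $G_w\geq1/2$ on $[T-2t_0,T]$. Let
\[
\Phi(t)=\exp\int_t^T\Lambda(t')\,dt',\qquad \tilde\zeta=\Phi(t)\zeta .
\]
Then $\tilde\zeta$ is constant when there is no forcing, and equals $\zeta$ at time $T$. The diagonal matrices $\Phi$ and $\Phi^{-1}$ are bounded on $[T-2t_0,T]$, independently of $T$. On $[T-2t_0,T-t_0]$, apply the forcing
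\[
P=\eta\sin\tilde u_k\sin\tilde w .
\]
It is admissible for a small $\eta>0$ that is independent of $T$. It moves only two components of $\tilde\zeta$, according to
\[
\frac{d\tilde u_k}{dt}=\eta\,\Phi_{u_k}^2G_{u_k}\cos\tilde u_k\sin\tilde w,\qquad
\frac{d\tilde w}{dt}=\eta\,\Phi_w^2G_w\sin\tilde u_k\cos\tilde w .
\]
Let $g(s)$ be the final value of $\tilde w$ for the initial condition $(\tilde u_k,\tilde w)=(s,0)$. If $s=2\pi j\pm\pi/2$, then $\tilde u_k$ stays constant, and $d\tilde w/dt=\pm\eta\Phi_w^2G_w\cos\tilde w$. It follows that $g(2\pi j\pm\pi/2)=\pm g_0$, where $g_0$ has a positive lower bound independent of $T$.

End the period with an impulse from Lemma \ref{lem:Impulse} that approximates
\[
K(u,v)=\big((w,u_1,\ldots,u_{k-1}),\,0\big).
\]
This matrix is singular and has norm one. For fixed $T$, the period map $F_P$ can thus be made arbitrarily close, on any ball, to a continuous map $F_0$ with values in $v=0$ and
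\[
F_0(u,0)=\big((g(s_ku_k),s_1u_1,\ldots,s_{k-1}u_{k-1}),\,0\big).
\]
In the coordinates $U_i=s_is_{i+1}\cdots s_ku_i$, this is the map of Lemma \ref{lem:Fold}, with $f=\Pi g$ and $f_0=\Pi g_0$. Take $N=\lfloor\Pi g_0/2\pi\rfloor-1$, which is positive for large $T$. Lemmas \ref{lem:Clock} and \ref{lem:Fold}, together with Eq.\ \eqref{eq:Abramov}, yield a smooth payoff in $\mathcal{S}(a,b)$ that is standard at infinity and has
\[
h(S)\geq\frac{\log N}{T+1}\geq\frac{h_0T-O(1)}{T+1}.
\]
Let $T\to\infty$. Then let $p\to a$, $\mu\to\max(0,-b)$, and $q\to b$, so that $h_0$ tends to the value in Eq.\ \eqref{eq:H}.
\end{proof}

\section{Proving the existence of chaotic attractors}
The impulses above have large Hessians. They can be avoided by coupling only variables outside the clock, and an attractor results if circles are wrapped instead of intervals being folded.

\begin{proof}[Proof of Theorem \ref{thm:Attractor}]
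Choose $p$ with $\max(-b,a/2,a-\varepsilon/k)<p<a$. Multiplying a payoff by a positive constant multiplies its Hessian, entropy, and exponents by that constant. It may therefore be assumed that $p=1$, so that $1<a<2$ and $b>-1$. It is enough to obtain lower bounds approaching $k$ for the entropy and $1$ for the exponent.

Let $\CC$ consist of the matrices in $\CC(a,b)$ that have norm less than $3a$, and whose block for $y_2,\ldots,y_n$ is less than $-aI$. This set is open and convex, and contains $-2aJ$. Below, $\eta>0$ is a small fixed number and $N$ is a large integer. The implied constants are independent of $N$.

For a large period $T$ to be specified, use the clock
\[
S^0=-\frac12(x_1^2+y_1^2)+Bx_1y_1,\qquad B^2=1+(2\pi/T)^2 .
\]
Its vector field has zero divergence, and every nonzero orbit has least period $T$. Include the term $-\eta G_\nu(t)\nu^2/2$ in the forcing at all times. Then $\dot\nu=(\lambda-\eta G_\nu^2)\nu$, so that one period multiplies $\nu$ by a number in $(0,1)$.

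From the other variables form $k$ pairs $(u,w)$, where $u$ consists of two descent variables and $w$ of two ascent variables. Both will also be regarded as complex numbers, with $u\cdot w$ denoting the real inner product. Any variables left over are made to contract at rate $2$ by the base payoff.

Let $\beta$ be smooth, supported in $[1/4,4]$, and equal to $1$ on $[1/3,3]$. Define
\[
g(u)=\beta(|u|/N)\,e^{iN\arg u}.
\]
Each derivative of $g$ is bounded independently of $N$, because $|u|\geq N/4$ on its support. During a period, every pair performs gradient descent-ascent on three functions in turn:
\begin{align*}
W_1&=\eta\,\psi(|w|)\,w\cdot g(u)-|w|^2 &&\text{for time }1,\\
W_2&=|u|^2-u\cdot w-|w|^2 &&\text{for time }\pi/2,\\
W_3&=-|u|^2/2-|w|^2 &&\text{for time }t_3 .
\end{align*}
This is arranged by putting $W_3$ in the base payoff and $W_i-W_3$ in the forcing. Set $\eta_1=\eta(1-e^{-2})/2$, and define $t_3$ by $e^{t_3-\pi}\eta_1=N$. The period is
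\[
T=1+\pi/2+t_3=\log N+O(1).
\]
The matrices \eqref{eq:Admissible} are block diagonal. The clock block has diagonal entries $-1+O(\eta)$ and norm at most $1+|B|+\eta$. In each pair, the $uu$ block is at least $-I$, the $ww$ block is $-2I+O(\eta)$, and the norm is at most $\sqrt5$. For small $\eta$ and large $N$, the hypotheses of Lemma \ref{lem:Clock} therefore hold.

Consider the first stage, starting from $(u,0)$ with $N/2\leq|u|\leq2N$. Since $|g|=1$ near $u$, the vector $Dg(u)^Tg(u)$ vanishes. The solution keeps $u$ fixed and $w$ parallel to $g(u)$, and ends at $(u,\eta_1g(u))$. The first and second derivatives of this time-one map are bounded independently of $N$, since this is true of the vector field. For general $w$, the map and its differential are therefore
\[
(u,\eta_1g(u))+O(|w|),\qquad (du,\eta_1Dg(u)\,du)+O(|w||du|+|dw|).
\]
The second stage is the map $(u,w)\mapsto e^{-\pi}(w,-u)$. The third multiplies $u$ by $e^{t_3}$ and $w$ by $e^{-2t_3}=O(N^{-2})$.

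Write $u=N\varrho e^{i\vartheta}$, and use primes for values after one period. On the region $1/2\leq\varrho\leq2$, $|w|\leq N^{-1/2}$, composing the three stages gives
\begin{equation}\label{eq:Wrap}
\varrho'e^{i\vartheta'}=e^{iN\vartheta}+O(N^{-1/2}),\qquad w'=O(1/N).
\end{equation}
If $|d\varrho|$, $|d\vartheta|$, and $|dw|$ are at most $1$, then $|du|\leq3N$. Since $Dg(u)\,du=iNe^{iN\vartheta}d\vartheta$, it follows that
\begin{equation}\label{eq:Cone}
\frac{d\varrho'}{\varrho'}+i\,d\vartheta'=iN\,d\vartheta+O(N^{1/2}),\qquad dw'=O(1/N).
\end{equation}

Let $\DD$ be the product of these $k$ regions with the intervals $[-1,1]$ for $\nu$ and the leftover variables. Measure a tangent vector by the largest of the magnitudes $|d\vartheta|$, $|d\varrho|$, $|dw|$ over all pairs, and those of its remaining components. Call the vector {\em angular} if this maximum is attained by one of the angles. For large $N$, Eqs.\ \eqref{eq:Wrap} and \eqref{eq:Cone} show that $F_P$ has three properties.
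\begin{enumerate}
\item[(i)] It maps $\DD$ into its interior.
\item[(ii)] Each angle obeys $|\vartheta'-N\vartheta|<1$ modulo $2\pi$.
\item[(iii)] The image of an angular unit vector has some angle component of magnitude greater than $N/2$, while all components other than angles have magnitude less than $N/2$.
\end{enumerate}
These are strict conditions on compact sets, so they hold for every map that is $C^1$ close to $F_P$ on $\DD$. Lemma \ref{lem:Clock} provides a payoff $S$, with the first two properties in the theorem, whose return map $F$ satisfies (i)--(iii). These conditions and the bound $T+1$ on the return time survive small $C^2$ perturbations of $S$. It remains to deduce the third property in the theorem from them.

By (i), trajectories starting in $\DD$ remain bounded and return forever. By (iii), angular vectors remain angular and grow by a factor of more than $N/2$ at every return. The derivative of an iterate of $F$ is obtained from $D\phi_t$ by restricting to the section and projecting back along the flow. This projection is uniformly bounded, and $\|D\phi_t\|$ changes by a bounded factor between returns. Hence
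\[
\liminf_{t\to\infty}\frac1t\log\|D\phi_t\|\geq\frac{\log(N/2)}{T+1}
\]
on every trajectory through $\DD$. The trajectories through the interior of $\DD$ fill an open subset of $R^d$. The right hand side tends to $1$ as $N\to\infty$.

For the entropy, now let $\vartheta$ denote the map from $\DD$ to the $k$-torus given by all the angles. By (ii), $\vartheta\circ F=N\vartheta+\Delta$ for a continuous function $\Delta:\DD\to(-1,1)^k$. The continuous map
\[
\Theta=\vartheta+\sum_{l=0}^\infty N^{-l-1}\Delta\circ F^l
\]
satisfies $\Theta\circ F=N\Theta$. On a torus in $\DD$ where only the angles vary, $\Theta$ is homotopic to the identity, and so is onto. It therefore maps each $F^l(\DD)$ onto the $k$-torus. By compactness, the same is true of the invariant set $\Gamma=\bigcap_lF^l(\DD)$. Multiplication by $N$ on the $k$-torus has entropy $k\log N$, and is a factor of $F|_\Gamma$. Equation \eqref{eq:Abramov} gives $h(S)\geq k\log N/(T+1)$, which tends to $k$.
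\end{proof}

\section{Discussion}
Seung's theorem extends convergence from convex-concave payoffs to payoffs that are only relatively convex. The two kinds of guarantee respond differently to a small error in their assumptions. Near the convex-concave case, the maximal entropy is proportional to the error. Elsewhere on the threshold it is discontinuous, provided that there are at least two variables of the expanding type.

The reason is that an energy function measures motion by its amplitude, while entropy is independent of scale. As long as all friction is positive, motion dies out on every scale. Once a single oscillation can be sustained, it can drive chaos on a smaller scale at a negligible cost in energy. A bound on entropy that is better than Eq.\ \eqref{eq:H} must therefore use more information than the dimensions and the two extremal eigenvalues. Theorem \ref{thm:Attractor} shows that, for $m,n\geq3$, bounding the whole Hessian by $3a$ is not enough to remove the jump.

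These are worst-case results for continuous time, and the payoffs are specially constructed. Nothing has been shown about typical payoffs near the threshold. Two quantitative questions also remain open. One is how the maximal entropy depends on a prescribed bound for the whole Hessian. The other is whether the value in Eq.\ \eqref{eq:H} can be approached by invariant measures that describe a positive volume of initial conditions.

\begin{thebibliography}{20}

\bibitem{seung}
H.~S. Seung.
\newblock Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation.
\newblock arXiv:1903.02536, 2019.

\bibitem{walters}
P.~Walters.
\newblock {\em An Introduction to Ergodic Theory}.
\newblock Springer, 1982.

\bibitem{ruelle}
D.~Ruelle.
\newblock An inequality for the entropy of differentiable maps.
\newblock {\em Bol. Soc. Brasil. Mat.}, 9:83--87, 1978.

\bibitem{abramov}
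L.~M. Abramov.
\newblock On the entropy of a flow.
\newblock {\em Dokl. Akad. Nauk SSSR}, 128:873--875, 1959.

\bibitem{sato}
Y.~Sato, E.~Akiyama, and J.~D. Farmer.
\newblock Chaos in learning a simple two-person game.
\newblock {\em Proceedings of the National Academy of Sciences}, 99:4748--4751, 2002.

\bibitem{andrade}
G.~P. Andrade, R.~Frongillo, and G.~Piliouras.
\newblock Learning in matrix games can be arbitrarily complex.
\newblock arXiv:2103.03405, 2021.

\bibitem{kose}
T.~Kose.
\newblock Solutions of saddle value problems by differential equations.
\newblock {\em Econometrica}, 24:59--70, 1956.

\bibitem{uzawa}
H.~Uzawa.
\newblock Gradient method for concave programming, II: Global stability in the strictly concave case.
\newblock In {\em Studies in Linear and Non-linear Programming}, pages 127--132. Stanford Univ., 1958.

\bibitem{brayton}
R.~K. Brayton and J.~K. Moser.
\newblock A theory of nonlinear networks. I.
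\newblock {\em Quart. Appl. Math.}, 22:1--33, 1964.

\bibitem{li}
H.~Li, F.~Farnia, S.~Das, and A.~Jadbabaie.
\newblock On convergence of gradient descent ascent: A tight local analysis.
\newblock arXiv:2207.00957, 2022.

\bibitem{mourrat}
J.-C. Mourrat.
\newblock PL conditions do not guarantee convergence of gradient descent-ascent dynamics.
\newblock arXiv:2602.16517, 2026.

\bibitem{ha}
J.~Ha.
\newblock Stochastic gradient descent ascent is suboptimal for nonconvex-P{\L} min-max games.
\newblock arXiv:2610.07814, 2026.

\bibitem{boichenko}
V.~A. Boichenko and G.~A. Leonov.
\newblock Lyapunov's direct method in estimates of topological entropy.
\newblock {\em J. Math. Sci.}, 91:3370--3379, 1998.

\bibitem{yang}
G.~Yang and D.~Liberzon.
\newblock Topological entropy of nonlinear time-varying systems.
\newblock arXiv:2509.13537, 2025.

\bibitem{newhouse}
S.~E. Newhouse.
\newblock Topological entropy and Hausdorff dimension for area preserving diffeomorphisms of surfaces.
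\newblock {\em Ast\'erisque}, 51:323--334, 1978.

\bibitem{buzzi}
J.~Buzzi, S.~Crovisier, and T.~Fisher.
\newblock The entropy of $C^1$-diffeomorphisms without a dominated splitting.
\newblock arXiv:1606.01765, 2016.

\bibitem{smale}
S.~Smale.
\newblock Differentiable dynamical systems.
\newblock {\em Bull. Amer. Math. Soc.}, 73:747--817, 1967.

\bibitem{kuznetsov}
S.~P. Kuznetsov.
\newblock Example of a physical system with a hyperbolic attractor of the Smale-Williams type.
\newblock {\em Phys. Rev. Lett.}, 95:144101, 2005.

\bibitem{smith}
R.~A. Smith.
\newblock Some applications of Hausdorff dimension inequalities for ordinary differential equations.
\newblock {\em Proc. Roy. Soc. Edinburgh Sect. A}, 104:235--259, 1986.

\bibitem{miranda}
C.~Miranda.
\newblock Un'osservazione su un teorema di Brouwer.
\newblock {\em Boll. Un. Mat. Ital. (2)}, 3:5--7, 1940.

\end{thebibliography}

\end{document}
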